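# THE OPTIMAL RADIUS FOR THE SEMI-LOCAL CONVERGENCE OF GREEDY COORDINATE RELAXATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study greedy coordinate relaxation for $F(x)=0$ with normalized steps bounded by $b<2$. Suppose that the zeros of $F$ are isolated and that $g=F'^TF$ is coordinatewise Lipschitz and satisfies $\|g\|_\infty\ge\gamma\|F\|_2$. We prove that it suffices to impose these conditions on the $\ell_1$-ball of radius $4\|F(x^0)\|_2/((4-b)\gamma)$ about the initial point. The iterates stay in this ball, and they converge to a zero if the normalized steps are not summable. For every $b$, no smaller constant is valid in all dimensions, even for smooth square systems with a uniformly invertible Jacobian. Under the coordinatewise Lipschitz condition, we also determine the optimal radius for every $\ell_p$-ball.

**Key Words and Phrases:** Semi-local convergence, Gauss-Southwell rule, Polyak-Łojasiewicz inequality, optimal radius.

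**2020 Mathematics Subject Classification:** 65H10, 65K05.

## 1. INTRODUCTION

Let $F:D\subset\mathbb R^n\to\mathbb R^m$ be continuously differentiable. We seek a solution of

$$F(x)=0,\qquad x\in D. \tag{1.1}$$

Set $\varphi=\frac12\|F\|_2^2$ and $g=\nabla\varphi=F'^TF$, and let $e^1,\dots,e^n$ be the coordinate vectors. Our subject is the relaxation method $x^{k+1}=x^k-\omega_kt_{i_k}e^{i_k}$. Only the product of the relaxation parameter $\omega_k$ and the step-size $t_{i_k}$ matters, so we write the method as

$$x^{k+1}=x^k-\theta_k\frac{g_{i_k}(x^k)}{r_{i_k}}\,e^{i_k},\qquad 0\le\theta_k\le b<2. \tag{1.2}$$

Here $r_j>0$ is a Lipschitz constant of $g_j$ in the direction $e^j$. The indices follow the greedy order

(I) $\ |g_{i_k}(x^k)|=\|g(x^k)\|_\infty$, with ties broken arbitrarily.

A semi-local theorem makes assumptions on a ball about $x^0$ and deduces both the existence of a solution and the convergence of the method. We ask how small the ball can be.

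Yin [14] treated the case where $m=n$, $|g_j(x)-g_j(y)|\le r_j\|x-y\|$, the columns of $F'$ have length at most $\nu$, and

$$\|F'(x)^Ty\|_\infty\ge\gamma\|y\|_2\qquad(x\in D,\ y\in\mathbb R^n). \tag{1.3}$$

The steps in [14] satisfy $|\theta_k-1|\le\beta<1$. The conclusion is $\|x^k-x^*\|_2\le t_0q^k$, provided that $D$ contains the closed Euclidean ball of radius

$$t_0=\frac{(1+\beta)\nu}{(1-q)r_{\min}}\|F(x^0)\|_2,\qquad q=\Big(1-\frac{(1-\beta^2)\gamma^2}{r_{\max}}\Big)^{1/2}. \tag{1.4}$$

(We state $q$ and the Lipschitz condition as they are used in the proof there.) Rates of this form were later obtained under global hypotheses by Nutini et al. [11] and by Karimi, Nutini and Schmidt [8].

For gradient methods, semi-local theorems under the inequality $\|g\|_2\ge\mu\|F\|_2$ go back to Polyak [13]. The gradient flow finds a zero within the distance

$$t_E=\|F(x^0)\|_2/\mu .$$

Oymak and Soltanolkotabi [12] and Chatterjee [5] came arbitrarily close to this radius for gradient descent with sufficiently small steps. Dello Schiavo, Maas and Pedrotti [6] did so for the proximal point method.

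For explicit steps of a prescribed size, the best tool known to us is the Łojasiewicz estimate of the length of the path; see Absil, Mahony and Andrews [1], Attouch, Bolte and Svaiter [2], and, for the dependence on the step, Josz and Ouyang [7, Lemma 3]. Applied to (1.2) with order (I), it replaces $t_0$ by

$$t_L=\frac{2\|F(x^0)\|_2}{(2-b)\gamma}.$$

Now let $1\le p\le\infty$ and $1/p+1/p'=1$, and let $\mu\ge\gamma$ be such that $\|g\|_{p'}\ge\mu\|F\|_2$. The choice $\mu=\gamma$ is always available. We prove in Section 2 that, when the zeros are isolated, it is enough to work on the $\ell_p$-ball whose radius is the harmonic mean of $t_E$ and $t_L$:

$$t_*=\frac{4\|F(x^0)\|_2}{2\mu+(2-b)\gamma}. \tag{1.5}$$

The zeros are automatically isolated in the setting of [14]. The gain over the length estimate is the factor

$$\frac{t_L}{t_*}=\frac12+\frac{\mu}{(2-b)\gamma}>1 .$$

It is unbounded as $b\to2$. For $p=2$ it can be of order $\sqrt n$ at any fixed $b$, as $F(x)=x$ shows.

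In Section 3 we prove that (1.5) is the optimal dimension-independent radius under our hypotheses. For $p=1$ it remains optimal under the stronger regularity and nonsingularity hypotheses of [14].

Some ingredients are borrowed. The potential $E$ in Section 2, a weighted sum of residual and distance, appears in [12]. The end-point map of a descent flow goes back to Łojasiewicz [9], and Boumal, Criscitiello and Rebjock [4] used it for functions that satisfy Polyak's inequality globally. That an isolated minimizer captures nearby descent sequences is classical [3]. The rapidly turning curve in Section 3 is in the spirit of Nash [10]. What we add is a continuation argument that never leaves the ball of radius $t_*$, together with the extremal examples.

## 2. SEMI-LOCAL CONVERGENCE ON THE SMALLER BALL

The following theorem needs neither a square Jacobian nor a bound on its columns.

**Theorem 2.1.** *Let $1\le p\le\infty$, $0<\gamma\le\mu$, $0<b<2$ and $F(x^0)\ne0$. Suppose that the open ball $S=\{x:\|x-x^0\|_p<t_*\}$, with $t_*$ given by (1.5), lies in $D$, that $F$ is continuously differentiable on $S$, and that*

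- (A) *$|g_j(x+se^j)-g_j(x)|\le r_j|s|$ whenever $x,\,x+se^j\in S$ and $1\le j\le n$;*
- (B) *$\|g(x)\|_\infty\ge\gamma\|F(x)\|_2$ and $\|g(x)\|_{p'}\ge\mu\|F(x)\|_2$ for $x\in S$;*
- (C) *every zero of $F$ in $S$ is isolated.*

*Then $F$ has a zero $x^*\in S$ such that every sequence (1.2) with order (I) satisfies, for all $k\ge0$,*

- (i) $x^k\in S$;
- (ii) $\|x^k-x^*\|_p\le\|F(x^k)\|_2/\mu$;
- (iii) $\|F(x^{k+1})\|_2^2\le\big(1-\theta_k(2-\theta_k)\gamma^2/r_{i_k}\big)\|F(x^k)\|_2^2$.

*In particular, $x^k\to x^*$ if $\sum\theta_k=\infty$. If $|\theta_k-1|\le\beta<1$ for all $k$, then $\|x^k-x^*\|_p\le q^k\|F(x^0)\|_2/\mu$, with $q$ as in (1.4).*

*Proof.* Write $\|\cdot\|$ for $\|\cdot\|_p$, and put

$$\Phi(s)=\frac{\sqrt{2s}}{\mu},\qquad \psi=\Phi\circ\varphi=\frac{\|F\|_2}{\mu},\qquad \sigma=\Big(1-\frac b2\Big)\frac\gamma\mu<1,$$

$$\psi_0=\psi(x^0),\qquad \rho(x)=\|x-x^0\|,\qquad E=\psi+\sigma\rho .$$

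Then $t_*=2\psi_0/(1+\sigma)>\psi_0$. By (B), $\|\nabla\psi\|_{p'}\ge1$ on the open set $U=\{x\in S:\psi(x)>0\}$.

Call a continuous path $[0,1]\to S$ *admissible* if it starts at $x^0$ and $E(x)<\psi_0$ at each of its points $x\ne x^0$. In Steps 1 and 2 we find a zero $x^*$ such that

$$\|x-x^*\|\le\psi(x)\quad\text{at every point $x$ of every admissible path.} \tag{2.1}$$

*Step 1. A descent flow.* Fix $\kappa>1$. At each $x\in U$ there is a unit vector $v$ with $\nabla\psi(x)^Tv\le-1$. A partition of unity therefore gives a smooth vector field $V$ on $U$ with $\|V\|\le1$ and $\nabla\psi^TV\le-1/\kappa$.

The maximal forward trajectory of $V$ from $x\in U$ has duration, and hence length, at most $\kappa\psi(x)$. It thus has an end point $\pi_\kappa(x)$, which by maximality is not in $U$. So $\pi_\kappa(x)$ is either a zero of $F$ in $S$ or a point of $\partial S$. For a zero $x\in S$ put $\pi_\kappa(x)=x$.

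For each zero $\xi\in S$, the basin $\{x\in S:\pi_\kappa(x)=\xi\}$ is open. Indeed,

$$\|\pi_\kappa(x)-\xi\|\le\|x-\xi\|+\kappa\psi(x),$$

so by (C) the basin contains an open neighbourhood of $\xi$. Every trajectory ending at $\xi$ enters this neighbourhood. By continuous dependence on initial values, so do all nearby trajectories.

*Step 2. Continuation.* If $\kappa$ is close to $1$, then $\pi_\kappa(x^0)$ lies in a fixed compact subset of $S$ and is therefore a zero. By (C), this subset contains only finitely many zeros. Hence there are a zero $x^*$ and a sequence $\kappa_j\downarrow1$ with $\pi_{\kappa_j}(x^0)=x^*$ for all $j$.

Let $C$ be the trace of an admissible path. The continuous function

$$H=\min\Big\{\rho+\psi,\ \frac{\psi_0+E}{1+\sigma}\Big\}$$

is smaller than $t_*$ on $C$: use the first entry at $x^0$ and the second elsewhere. Take $\kappa=\kappa_j$ with $j$ so large that $t':=\kappa\max_CH<t_*$. The set $C'=\{x\in C:\pi_\kappa(x)=x^*\}$ contains $x^0$ and is open in $C$. We show that it is closed.

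Let $x\in C'$ and let $z$ be a point of its trajectory. Then

$$\rho(z)\le\rho(x)+\|x-z\|,\qquad \rho(z)\le\kappa\psi_0+\|z-x^*\|,\qquad \|x-z\|+\|z-x^*\|\le\kappa\psi(x).$$

With $P=\kappa(\psi_0+\psi(x))$, these inequalities give $\rho(z)\le\kappa(\rho(x)+\psi(x))$, $\rho(x)\le P$ and $2\rho(z)\le P+\rho(x)$. Since $\sigma\le1$ and $\rho(x)\le P$,

$$\rho(z)\le\frac{P+\rho(x)}2\le\frac{P+\sigma\rho(x)}{1+\sigma}\le\kappa\,\frac{\psi_0+E(x)}{1+\sigma}.$$

Thus $\rho(z)\le\kappa H(x)\le t'$.

Now let $x\in C$ be a limit of points of $C'$. If $x\in U$, continuous dependence shows that its trajectory also stays in $\{\rho\le t'\}$. So, whether or not $x\in U$, the point $\pi_\kappa(x)$ is a zero in $S$. The basin of this zero is a neighbourhood of $x$ and so meets $C'$. Hence the zero is $x^*$, and $C'$ is closed.

As $C$ is connected, $C'=C$. Therefore $\|x-x^*\|\le\kappa_j\psi(x)$ on $C$, and letting $j\to\infty$ gives (2.1).

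*Step 3. The iterates.* We show by induction that the polygon through $x^0,\dots,x^k$ is admissible. This is trivial for $k=0$. Assume it for $k$, and put

$$i=i_k,\qquad G=|g_i(x^k)|,\qquad s_k=\theta_kG/r_i,\qquad z(s)=x^k-s\operatorname{sgn}(g_i(x^k))e^i .$$

We may suppose that $s_k>0$, so that $F(x^k)\neq0$. Let $\bar s>0$ be the supremum of those $s\in[0,s_k]$ for which $z(s)\in S$. For all such $s$, the convexity of $S$ and (A) give

$$0\le\varphi(z(s))\le\varphi(x^k)-sG+\tfrac12r_is^2\le\varphi(x^k)-(1-\theta_k/2)sG. \tag{2.2}$$

Hence $E(z(s))\le e(s)$, where

$$e(s)=\Phi\big(\varphi(x^k)-(1-\theta_k/2)sG\big)+\sigma\rho(x^k)+\sigma s .$$

The function $e$ is continuous and strictly concave on $[0,\bar s]$, and $e(0)=E(x^k)\le\psi_0$. By (I) and (B),

$$e'(0)=\sigma-\frac{(1-\theta_k/2)G}{\mu\|F(x^k)\|_2}\le0 .$$

So $e(s)<\psi_0$ for $0<s\le\bar s$.

For $s<\bar s$, the polygon prolonged to $z(s)$ is therefore admissible. Applying (2.1) at $x^0$ and at $z(s)$ gives $\rho(z(s))\le\psi_0+\psi(z(s))$, whence

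$$(1+\sigma)\rho(z(s))\le\psi_0+e(s).$$

Letting $s\uparrow\bar s$, we get $(1+\sigma)\rho(z(\bar s))<2\psi_0$, that is, $z(\bar s)\in S$. Since $S$ is open, $\bar s=s_k$. Thus the polygon prolonged to $x^{k+1}$ is admissible.

This proves (i), and (ii) follows from (2.1). Taking $s=s_k$ in (2.2) and using $G\ge\gamma\|F(x^k)\|_2$ gives (iii). The last two assertions follow from (ii) and (iii). $\square$

**Remark 2.2.** The hypotheses of [14] imply (A)-(C) with $\mu=\gamma$ and $b=1+\beta$. Moreover, (1.3) is equivalent to $\|F'(x)\xi\|_2\ge\gamma\|\xi\|_1$, and averaging the square of this inequality over $\xi\in\{\pm1\}^n$ gives $\nu\ge\gamma\sqrt n$. Hence

$$\frac{t_0}{t_*}=\frac{(1+q)(3-\beta)}{4(1-\beta)}\cdot\frac{\nu}{\gamma}\cdot\frac{r_{\max}}{r_{\min}}\ge\frac34\sqrt n .$$

Theorem 2.1 therefore contains the theorem of [14] for all $n\ge2$.

**Remark 2.3.** The proof has two immediate variants.

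(a) Take $\sigma=0$. If (A), (C) and the second inequality in (B) hold on the ball of radius $2\|F(x^0)\|_2/\mu$, then (i) and (ii) hold on that ball for *every* order of the indices.

(b) To allow singular zeros, replace $\|F\|_2$ in (B) by $\|F\|_2^\alpha$ with $1<\alpha<2$, and take $\Phi(s)=(2s)^{1-\alpha/2}/((2-\alpha)\mu)$. Then (i) and (ii) hold, with $\|F\|_2$ replaced by $\|F\|_2^{2-\alpha}/(2-\alpha)$ in (1.5) and in (ii). By (2.2), we still have $x^k\to x^*$ if $\sum\theta_k=\infty$.

## 3. OPTIMALITY OF THE RADIUS

For $n=1$, $F(x)=\gamma x$, $\mu=\gamma$ and $r_1=\gamma^2$, conclusions (ii) and (iii) are equalities. The radius requires more elaborate examples. When $p=1$, the two inequalities in (B) involve the same norm, and we take $\mu=\gamma$.

**Theorem 3.1.** *Let $0<b<2$, $0<c<1$, $1\le p\le\infty$ and $0<\gamma\le\mu$, with $\mu=\gamma$ if $p=1$.*

(i) *There are a dimension $n$, a $C^\infty$ mapping $F:\mathbb R^n\to\mathbb R^n$, a point $x^0$ and constants $r_j$ such that the hypotheses of Theorem 2.1 hold,*

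$$\|F'(x)^Ty\|_\infty\ge\gamma\|y\|_2,\qquad\|F'(x)^Ty\|_{p'}\ge\mu\|y\|_2\qquad(x,y\in\mathbb R^n), \tag{3.1}$$

*and a sequence (1.2) with order (I) and $\theta_k\equiv b$ satisfies $\|x^k-x^0\|_p>ct_*$ for some $k$. If $\mu=\gamma$, one can take $n=6$.*

(ii) *If $p=1$, then in a suitable dimension one can require in addition that all $r_j$ equal one number $r$, that $\|g(x)-g(y)\|_2\le r\|x-y\|_2$ on $S$, and that no tie occurs in (I) before step $k$.*

Multiplying $F$ by a constant and the $r_j$ by its square does not change the iteration. We may thus assume that $\mu=1$.

We use the following notation. Let $\mathbf 1$ denote a vector of ones, and put

$$N(\xi)=\max\{\|\xi\|_p,\ \gamma\|\xi\|_1\}.$$

Fix $0<\varepsilon<1/5$ and set $\lambda=1+\varepsilon$. Let $d'$ be the least positive integer with $(d')^{1/p-1}\le\gamma$. Suppose that we are given $a\in\mathbb R^d$ with $\|a\|_1=1$, and an affine function $\ell$ on $\mathbb R^d$ with

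$$\ell(ta)=\lambda-\tau t,\qquad 0<\tau<1 .$$

Write $x=(v,u,w)\in\mathbb R^d\times\mathbb R^{d'}\times\mathbb R^3=\mathbb R^n$, and put

$$R=\frac2{1+\tau},\qquad\Gamma=\{(ta,0,0):0\le t\le R\}.$$

Since $\tau R<1$, we have $\ell>\varepsilon$ on $\Gamma$. The next lemma allows us to prescribe $\varphi$ near $\Gamma$ while keeping $F'$ uniformly invertible.

**Lemma 3.2.** *Let $h_K\in C^\infty(\mathbb R^d)$ be defined for large $K$, with $\|\nabla h_K\|_2\le B$ for a constant $B$, and with $\sup|h_K|\to0$ as $K\to\infty$. Then there are $\gamma'\in(0,\gamma)$, $\varphi_0\in C^\infty(\mathbb R^n)$ and $\chi\in C_c^\infty(\mathbb R^n,[0,1])$, all independent of $K$, such that*

$$\chi=1\quad\text{and}\quad\varphi_0=\tfrac12\big(\ell(v)+\gamma'\mathbf 1^Tu\big)^2\quad\text{near }\Gamma,$$

*and such that for every large $K$ some smooth $F:\mathbb R^n\to\mathbb R^n$ satisfies*

$$\tfrac12\|F(x)\|_2^2=\varphi_0(x)+\chi(x)h_K(v),\qquad\lambda\|F'(x)\xi\|_2\ge N(\xi)\qquad(x,\xi\in\mathbb R^n). \tag{3.2}$$

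*Proof.* Choose $\eta>0$ with

$$1+5\eta<\lambda(1-3B\eta/\varepsilon). \tag{3.3}$$

*Step 1. A curve and two functions on $\mathbb R^3$.* For $0\le t\le R$ we have $|t-1|\le1-\tau t$. Hence $\rho_0(t)=((\lambda-\tau t)^2-(t-1)^2)^{1/2}$ is smooth and positive on $[0,R]$. For a large number $\Omega$, let

$$Y(t)=\big(t-1,\ \rho_0(t)\cos\Omega t,\ \rho_0(t)\sin\Omega t\big),\qquad\text{so that }\|Y(t)\|_2=\lambda-\tau t .$$

Take a smooth $2\pi$-periodic function $f$ with $f(0)=0$, $f'(0)=1$ and $-\eta/2\le f'\le1$. Take $\zeta_1\in C_c^\infty((0,\infty),[0,1])$ equal to $1$ on the range of $\rho_0$. With $(\rho,\vartheta)$ the polar coordinates of $(y_2,y_3)$, define

$$A_1(y)=1+y_1-\Omega^{-1}\zeta_1(\rho)\,f\big(\Omega(1+y_1)-\vartheta\big).$$

Then $0\le\partial_1A_1\le1+\eta/2$ everywhere, and $\partial_1A_1=0$ on the curve $Y$. The other two partial derivatives are $O(1/\Omega)$ uniformly. Fix $\Omega$ so large that $\|\nabla A_1\|_2\le1+\eta$ everywhere and the curve lies in the open set

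$$W=\{y\ne0:\|\nabla A_1(y)\|_2<\eta\}.$$

Take $\zeta_2\in C_c^\infty(W,[0,1])$ equal to $1$ near the curve, and $\delta>0$ with $\delta\sup\|\nabla\zeta_2\|_2\le\eta$. Define

$$A_2(y)=\delta\,\zeta_2(y)\sin\frac{\|y\|_2-\lambda+\tau A_1(y)}{\delta}.$$

This function is supported in $W$, and $\|\nabla A_2\|_2\le1+2\eta$. Consequently

$$\|\nabla A_1\|_2+\|\nabla A_2\|_2\le1+3\eta\quad\text{on }\mathbb R^3, \tag{3.4}$$

$$A_1=t,\qquad A_2=0,\qquad\nabla A_2-\tau\nabla A_1=y/\|y\|_2\qquad\text{at }y=Y(t). \tag{3.5}$$

*Step 2. A square system.* Let $a'=\mathbf 1/(\gamma d')\in\mathbb R^{d'}$. Then $N(a)\le1$ and $N(a')\le1$. Put

$$A(y)=(A_1(y)a,\ A_2(y)a'),\qquad\mathbf m=(\nabla\ell,\ \gamma\mathbf 1),$$

so that $\mathbf m^TA=A_2-\tau A_1$. Choose $\widetilde Y\in C_c^\infty(\mathbb R^d,\mathbb R^3)$ with $\widetilde Y(ta)=Y(t)$ for $0\le t\le R$. For a large number $M$, define $F_0(x)=\Lambda^{-1}(y,z)$, where

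$$y=\widetilde Y(v)+Mw,\qquad z=M\big((v,u)-A(y)\big)+\frac{\ell(v)}M\mathbf m,\qquad\Lambda=\Big(1+\frac{\|\mathbf m\|_2^2}{M^2}\Big)^{1/2}.$$

Let $\dot y,\dot z$ be the derivatives of $y,z$ in a direction $\xi=(\xi_v,\xi_u,\xi_w)$. Then

$$(\xi_v,\xi_u)=A'(y)\dot y+\frac{\dot z}M-\frac{\nabla\ell^T\xi_v}{M^2}\mathbf m,\qquad\xi_w=\frac{\dot y-\widetilde Y'(v)\xi_v}M .$$

Since $A'$ and $\widetilde Y'$ are bounded, it follows that $\xi=(A'(y)\dot y,0)+O(1/M)\|(\dot y,\dot z)\|_2$, uniformly in $x$. By (3.4) and the definition of $W$, we can fix $M$ so large that

$$N(\xi)\le(1+4\eta)\|F_0'(x)\xi\|_2\ \ (x\in\mathbb R^n),\qquad\|\xi_v\|_2\le2\eta\|F_0'(x)\xi\|_2\ \ (x\in\Gamma). \tag{3.6}$$

On $\Gamma$ we have $\|y\|_2=\ell$, and (3.5) gives $z=\ell\mathbf m/M$ and $\ell\,\mathbf m^TA'(y)=y^T$. Hence $\|F_0\|_2=\ell$ on $\Gamma$, and there

$$y^T\dot y+z^T\dot z=\ell\,\mathbf m^T(\xi_v,\xi_u)+\frac{\|\mathbf m\|_2^2}{M^2}\,\ell\,\nabla\ell^T\xi_v=\ell\big(\Lambda^2\nabla\ell^T\xi_v+\gamma\mathbf 1^T\xi_u\big).$$

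Put $\gamma'=\gamma/\Lambda^2$ and $L=\ell(v)+\gamma'\mathbf 1^Tu$. We have shown that $\|F_0\|_2$ and $L$ have the same values and the same gradients on $\Gamma$.

*Step 3. Two corrections.* Let $\chi_s$ be a smooth cutoff that equals $1$ near $\Gamma$, is supported within distance $s$ of $\Gamma$, and has gradient $O(1/s)$. Put

$$F_1=\big(1+\chi_s\,(L/\|F_0\|_2-1)\big)F_0 .$$

On the support of $\chi_s$, the function $L/\|F_0\|_2-1$ is $O(s^2)$ and its gradient is $O(s)$. Thus $F_1'\to F_0'$ uniformly as $s\to0$. By (3.6), for a small fixed $s$ we have

$$N(\xi)\le(1+5\eta)\|F_1'(x)\xi\|_2\qquad(x\in\mathbb R^n),$$

and there is an open set $W_1\supset\Gamma$ on which

$$\|\xi_v\|_2\le3\eta\|F_1'(x)\xi\|_2,\qquad\|F_1\|_2=L>\varepsilon .$$

Let $\varphi_0=\frac12\|F_1\|_2^2$, and take $\chi\in C_c^\infty(W_1,[0,1])$ equal to $1$ near $\Gamma$. For large $K$, define $F=(1+\chi h_K/\varphi_0)^{1/2}F_1$ on $W_1$ and $F=F_1$ elsewhere. The identity in (3.2) holds. As $K\to\infty$, uniformly on the support of $\chi$,

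$$F'\xi=F_1'\xi+\chi\,(\nabla h_K^T\xi_v)\frac{F_1}{\|F_1\|_2^2}+o(1)\|\xi\|_2 .$$

Hence $\|F'\xi\|_2\ge(1-3B\eta/\varepsilon-o(1))\|F_1'\xi\|_2$ on $\mathbb R^n$. The inequality in (3.2) now follows from (3.3). $\square$

*Proof of Theorem 3.1.* We analyse the iteration for a mapping $F$ given by Lemma 3.2. The required example will be $\lambda F$, with the constants $\lambda^2r_j$.

By (3.2), $\lambda F'(x)$ is invertible, so (C) holds. For $\xi=(\lambda F'(x))^{-1}y$ we have $N(\xi)\le\|y\|_2$ and $\|y\|_2^2=(\lambda F'(x)^Ty)^T\xi$. Hölder's inequality gives (3.1) for $\lambda F$, and hence (B).

In both constructions below, $x^0\to0$ and $\|F(x^0)\|_2\to\lambda$ as $K\to\infty$. So the radius (1.5) of $\lambda F$ satisfies

$$t_*\to\frac{2\lambda^2}{1+(1-b/2)\gamma}<3, \tag{3.7}$$

and it suffices to verify the Lipschitz conditions on the cube $[-3,3]^n$. On this cube,

$$\nabla^2\varphi=\chi\nabla^2h_K+O(1)\qquad(K\to\infty). \tag{3.8}$$

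Put $b'=b/\lambda$. Let $Q$ be a smooth even function on $\mathbb R$ such that $Q$ and $Q'$ are bounded, $|Q''|\le1$, and $Q(s)=s^2/2$ for $|s|\le3\sqrt d$. We identify $v$ with $(v,0,0)$.

(i) Take $d=2$, so that $n=6$ if $\gamma=1$. Let

$$a=(1-\varepsilon,\varepsilon),\qquad\tau_1=(1-b'/2)\gamma,\qquad\ell(v)=\lambda-\tau_1v_1-\gamma v_2 .$$

Then $\tau=(1-\varepsilon)\tau_1+\varepsilon\gamma\in(0,1)$. Starting from $T_0=0$, define

$$P^j=T_ja,\qquad\ell_j=\ell(P^j),\qquad s_j=\frac{b'\gamma\ell_j}K,\qquad T_{j+1}=T_j+\frac{s_j}{1-\varepsilon}.$$

The $\ell_j$ decrease geometrically with ratio $1-O(1/K)$, and $T_j\uparrow\lambda/\tau>R$. Let $J$ be the last index with $T_J\le R$. Then $T_J\to R$ as $K\to\infty$. For $j\le J$, the number $s_j$ lies between two fixed positive multiples of $1/K$.

The function

$$f_j(s)=K^{-1}Q\big(K(s-P_1^j-s_j/2)\big)-Ks_j^2/8$$

vanishes at $P_1^j$ and at $P_1^{j+1}=P^j_1+s_j$. Its derivatives at these points are $-b'\gamma\ell_j/2$ and $b'\gamma\ell_j/2$, respectively.

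Take a smooth partition of unity $\chi_0,\dots,\chi_J$ on $\mathbb R$ such that $\chi_j=1$ near $P_2^j$, only $\chi_j$ and $\chi_{j+1}$ are nonzero on $[P_2^j,P_2^{j+1}]$ for $j<J$, and $\sum_j|\chi_j'|=O(K)$. Set

$$h_K(v)=\sum_{j=0}^J\chi_j(v_2)f_j(v_1).$$

Then $h_K=O(1/K)$, $\nabla h_K=O(1)$ and $|\partial_1^2h_K|\le K$. So Lemma 3.2 applies, and by (3.8) we may take $r_1=\lambda K$ for large $K$. For $r_2,\dots,r_n$ any sufficiently large numbers are valid.

We start at $x^0=P^0=0$ and show that, for $j<J$, the algorithm can pass from $P^j$ to $P^{j+1}$. All the points involved are within $O(1/K)$ of $\Gamma$. At these points the $u$-components of $g$ equal $\gamma'\ell$ and the $w$-components vanish.

At $P^j$ we have $g_1=g_2=-\gamma\ell_j$. So (I) allows the index $1$, and the step leads to $P^j+s_je^1$.

On the segment from this point to $P^{j+1}$ we have $f_j=f_{j+1}=0$, so $g_2=-\gamma\ell$. Also $\ell_{j+1}\le\ell\le\ell_j$ there, and for large $K$

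$$-\gamma\ell\le-\tau_1\ell-b'\gamma\ell_{j+1}/2\le g_1\le b'\gamma\ell_j/2\le\gamma\ell .$$

Thus (I) allows the index $2$ along the whole segment. Each such step multiplies $\ell$ by $1-b\gamma^2/r_2$. The ratio $\ell_{j+1}/(\ell_j-\tau_1s_j)$ of the values of $\ell$ at the two ends lies in $(0,1)$ and does not depend on $j$. Choose a large $r_2$ for which this ratio is a positive integer power of $1-b\gamma^2/r_2$. The iterates then arrive exactly at $P^{j+1}$.

The algorithm therefore reaches $P^J$, and $\|P^J-x^0\|_p\ge(1-\varepsilon)T_J$. Let $K\to\infty$ and then $\varepsilon\to0$. Since $\tau\to(1-b/2)\gamma$, (3.7) shows that $(1-\varepsilon)T_J/t_*\to1$. This proves (i).

(ii) Here $\gamma=1$ and $d'=1$. Let $d\ge2$, and let $\Pi$ be the orthogonal projection of $\mathbb R^d$ onto $\mathbf 1^\perp$. Take

$$a=\frac{\mathbf 1}d,\qquad\tau=1-\frac{b'(d-1)}{2d},\qquad\ell(v)=\lambda-\tau\mathbf 1^Tv,\qquad h_K(v)=K^{-1}Q(K\|\Pi v\|_2).$$

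Lemma 3.2 applies. Since $|Q''(s)|\le1$ and $|Q'(s)|\le|s|$, the spectral norm of $\nabla^2h_K$ is at most $K$. By (3.8), for large $K$ the mapping $g$ has the Euclidean Lipschitz constant $r=\lambda K$ on the cube.

At points $v$ near $\Gamma$ with $K\|\Pi v\|_2\le3\sqrt d$, we have

$$g=(-G(v),\ \gamma'\ell(v),\ 0),\qquad G(v)=\tau\ell(v)\mathbf 1-K\Pi v. \tag{3.9}$$

A step with index $i\le d$ from such a point adds $(b'G_i/K)e^i$ to $v$. It replaces $G$ by

$$G-b'G_ie^i+\delta G_i\mathbf 1,\qquad\text{where }\delta=b'(1/d-\tau^2/K). \tag{3.10}$$

Define $z_1=1$ and $z_{j+1}=\kappa z_j-\delta$ for $1\le j\le d$, and consider the equation $z_{d+1}=1-b'$ for $\kappa$. It holds at $(\kappa,1/K)=(1,0)$, where $z_j=1-(j-1)b'/d$. At that point, the derivatives of $z_{d+1}$ with respect to $\kappa$ and $1/K$ are $d\tau$ and $db'\tau^2$. By the implicit function theorem, for large $K$ there is a solution

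$$\kappa=1-b'\tau/K+O(K^{-2}).$$

For this solution, $|z_j|<1$ when $2\le j\le d$, and the mean $\bar z$ of $z=(z_1,\dots,z_d)$ tends to $\tau$.

Put $C=\tau\lambda/\bar z$, so that $C\to\lambda$, and start at $v^0=-C\Pi z/K$. Then $G(v^0)=Cz$. The map (3.10) with $i=1$ sends $z$ to $\kappa(z_d,z_1,\dots,z_{d-1})$. Hence, if these steps are applied in the cyclic order $1,\dots,d,1,\dots$, then $G(v^k)$ is $C\kappa^k$ times the $k$-th cyclic shift of $z$. Taking means and projections gives

$$\ell(v^k)=\lambda\kappa^k,\qquad\mathbf 1^Tv^k=\lambda(1-\kappa^k)/\tau,\qquad K\|\Pi v^k\|_2\le C\sqrt d\le3\sqrt d .$$

As long as $\mathbf 1^Tv^k\le R$, the point $v^k$ is within $O(1/K)$ of $\Gamma$, so (3.9) is valid there. For large $K$ we have $\gamma'\lambda<C$. The cyclic index is then the only one allowed by (I), and the $v^k$ are the iterates of the algorithm.

The numbers $\mathbf 1^Tv^k$ increase from $0$ towards $\lambda/\tau>R$ in steps of size $O(1/K)$. So $\|x^k-x^0\|_1\ge R-O(1/K)$ for some $k$. Finally, $\tau\to1-b/2$ as $\varepsilon\to0$ and $d\to\infty$, and comparison with (3.7) proves (ii). $\square$

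**Remark 3.3.** On a smaller ball, convergence itself can fail. In Theorem 3.1, let $x^k$ be the first iterate with $\|x^k-x^0\|_p>ct_*$. Modify $F$ smoothly outside the closed ball of radius $ct_*$ so that it equals a nonzero constant near $x^k$. Then (A)-(C) and (3.1) still hold on that ball, but the algorithm stalls at $x^k$, which does not solve (1.1).

**Remark 3.4.** If (C) is dropped, the radius $t_L$ cannot be improved. In construction (i), replace $R$ by $1/\tau$ and put $L=\ell(v)+\gamma\mathbf 1^Tu$. Take $m=1$ and $F=L(1+2\chi h_K/L^2)^{1/2}$, where the cutoff $\chi$ equals $1$ near $\Gamma$ and has compact support in $\{L>0\}$. Then $\partial F/\partial u_j=\gamma+o(1)$ uniformly, so $\lambda F$ satisfies (B) for large $K$. The verification of (A) and of the order (I) is unchanged, with $\gamma$ in place of $\gamma'$. The iterates now reach the distance $(1-\varepsilon)/\tau-O(1/K)$ from $x^0$. Its ratio to $t_L$ tends to $1$ as $K\to\infty$ and then $\varepsilon\to0$.
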